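# Parametrized Inexact-ADMM for Generalized Nash Games: Counterexamples to the Convergence Theorem and Short Proofs under Additional Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a generalized Nash game, the strategies available to each player depend on the decisions of the others. Le Cadre, Mou and Höschle state that their parametrized Inexact-ADMM converges to an equilibrium of every concave game with Lipschitz gradients and linear private constraints, provided a step-size condition holds. This theorem is false, so it has no proof at full strength. We give three two-player counterexamples. In the last one, the constraint is shared and the utilities are separable and strongly concave.

After correcting the multiplier update, we derive two convergence theorems from one energy inequality. Both assume that a normalized equilibrium exists. The first allows private constraints and coupled utilities, and requires aligned constraint matrices, weighted strong monotonicity and a large penalty. The second keeps the original step-size condition, allows any penalty and needs no strong monotonicity. It requires decoupled gradients and a shared constraint split into one term per player.

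## 1 Introduction

### 1.1 Context of the Problem

Games with coupling constraints often have many generalized Nash equilibria (GNEs). Rosen's normalized Nash equilibria (NNEs) [2] select among them by prescribing the ratios of the players' multipliers. Le Cadre, Mou and Höschle [1] propose a distributed Inexact-ADMM parametrized by these ratios. Their main result, Theorem 1, asserts global convergence without any monotonicity assumption.

The aim of this work was to simplify the proof of that theorem. **That aim cannot be met as stated, because the theorem is false.** We refute it and give short, self-contained proofs of two corrected statements.

### 1.2 Related Work Review

The closest earlier analysis is that of Salehisadaghiani and Pavel [3], whose algorithm is adapted in [1]. They assume that the extended pseudo-gradient is cocoercive. They also impose a condition on the constraint matrices that removes the opponents' estimates from the multiplier analysis. Neither hypothesis appears in [1], and our second and third counterexamples exploit these two omissions.

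The underlying optimization method is the inexact consensus ADMM of Chang, Hong and Wang [4]. Our energy function is a weighted form of the one used in [3, 4], and Theorem 3 is a variant of their results. Writing the consensus multipliers as running sums is a familiar device, used for instance in [5]. Absorbing estimation errors through strong monotonicity follows [6, 7]. Recently, Jia, Schaller and Xu [8] analyzed a related method for strongly monotone games with a shared equality constraint, in which a coordinator updates one common multiplier from the players' own decisions.

Several related negative results are known. Games with non-shared linear constraints can lack equilibria [9, Prop. B.1], and gradient play can cycle [10]. Direct extensions of ADMM can fail for games [11] and for three-block optimization [12], where the proof is spectral, as in our Problem 3. We are not aware of an earlier refutation of [1, Theorem 1].

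### 1.3 Contributions

1. We disprove the theorem of [1], for both the printed algorithm and its corrected form (Theorem 1).
2. We prove that the corrected algorithm converges under private constraints, assuming an NNE, aligned matrices, weighted strong monotonicity and a large penalty (Theorem 2). The terms that [3] removes by assumption are handled by one summation by parts.
3. We recover the step-size condition of [1], for every penalty, when gradients are decoupled, the shared constraint is split among the players and an NNE exists (Theorem 3 and Corollary 1).

The proofs use no lemma of [1] and no convergence theorem for ADMM or operator splitting.

### 1.4 Organization of the Paper

Section 2 defines the game and Section 3 the algorithm. The counterexamples are in Section 4 and the corrected theorems in Section 5. Section 6 concludes, and the Appendix contains the convergence proofs.

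## 2 Problem Statement

There are $N\ge2$ players. In the game $\mathcal G^0$, player $n$ solves

$$\max_{x_n\in X_n}\Pi_n(x_n,x_{-n})\quad\text{s.t.}\quad K_n(x_n,x_{-n})\le0 .$$

A GNE is a profile that solves all these problems simultaneously. We write $X=\prod_nX_n\subset\mathbb R^m$ and $g_n=-\nabla_{x_n}\Pi_n$. The Euclidean inner product is denoted by a dot, and the projection onto a set $S$ by $P_S$.

**Assumption 1.** Each $X_n$ is nonempty, compact and convex, and $\Pi_n$ is concave in $x_n$. Some point of $X$ satisfies all the coupling constraints.

**Assumption 2.** Each $g_n$ is $L_n$-Lipschitz, with $L_n>0$.

**Assumption 3.** $K_n(x)=\sum_jA^n_jx_j-b_n\in\mathbb R^q$. We set $A_n=A^n_n$.

With $b_n=0$, as in all our counterexamples, these are Assumptions 1, 4 and 5 of [1]. The players' estimates may leave $X$. If $g_n$ is given only on $X$, we therefore use $g_n\circ P_X$, which has the same Lipschitz constant.

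The multiplier cone is $\Lambda=\mathbb R^q_+$. We also allow equality constraints $K_n=0$, for which $\Lambda=\mathbb R^q$.

**Definition 1 (Normalized Nash equilibrium).** Let $r_1,\dots,r_N>0$. A point $x^*\in X$ is an $r$-NNE with multiplier $\mu^*\in\Lambda$ if, for every $n$,

$$\big(g_n(x^*)+A_n^T\mu^*/r_n\big)\cdot(\xi-x_n^*)\ge0\qquad\forall\xi\in X_n,\tag{1}$$

$$K_n(x^*)\cdot(\mu-\mu^*)\le0\qquad\forall\mu\in\Lambda.\tag{2}$$

These are the KKT conditions of player $n$ with multiplier $\mu^*/r_n$. By concavity, every $r$-NNE is a GNE.

We call $(x^*,\mu^*)\in X\times\Lambda$ an *aggregate pair* if it satisfies (1) for every $n$, together with the sum of the inequalities (2) over $n$. Every $r$-NNE gives an aggregate pair.

Multiplying $r$ by a positive constant only rescales $\mu^*$. We therefore normalize $r$ so that $\max_nr_n\le1$.

## 3 Algorithmic Formulation

The players communicate over a connected undirected graph. Player $n$ has neighbor set $\Gamma_n$ and degree $d_n=|\Gamma_n|$. She stores a multiplier $\lambda_n$ and an estimate $x^n$ of the whole profile. The block $x^n_n=x_n$ is her action, and $x=(x_n)_n$ is the actual profile.

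**Algorithm 1.** Fix $\rho>0$ and $\beta_n>0$. Start from $x^n(0)\in X$, $\lambda_n(0)\ge0$ and $\Phi^n(0)=0$, $\Psi^n(0)=0$. A superscript $+$ denotes the next iterate, and all sums run over $k\in\Gamma_n$. Each player computes

$$\Phi^{n+}=\Phi^n+\rho\sum_k(x^n-x^k),\qquad \Psi^{n+}=\Psi^n+\rho\sum_k(r_n\lambda_n-r_k\lambda_k),$$

forms the map

$$\ell_n(\xi)=P_\Lambda\Big[\frac{K_n(\xi,x^n_{-n})-\Psi^{n+}}{2\rho d_n}+\frac1{d_n}\sum_k\frac{r_k(\lambda_n+\lambda_k)}{r_n+r_k}\Big],\tag{3}$$

and sets

$$\begin{aligned}
\hat\lambda_n^+&=\ell_n(x_n),\\
x_n^+&=\arg\min_{\xi\in X_n}\Big\{\big(g_n(x^n)+A_n^T\hat\lambda_n^++\Phi_n^{n+}\big)\cdot\xi+\frac{\beta_n}2\|\xi-x_n\|^2+\rho\sum_k\Big\|\xi-\frac{x_n+x^k_n}2\Big\|^2\Big\},\\
\lambda_n^+&=\ell_n(x_n^+),\\
x_{-n}^{n+}&=\frac1{2d_n}\sum_k(x^n_{-n}+x^k_{-n})-\frac{\Phi^{n+}_{-n}}{2\rho d_n}.
\end{aligned}$$

**Remark 3.1.** The algorithm printed in [1] differs in two ways, both in (3). It omits the projection, and its last sum carries an extra factor $r_n$. Our version restores the constraint $\lambda_n\ge0$ and the factor $1/r_n$. Both are present in subproblem (27) of [1] but are lost in its solution (29). For $r=\mathbf 1$ and $\Lambda=\mathbb R^q$, the two versions coincide.

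**Claim ([1, Theorem 1]).** *Under Assumptions 1–3 with $b_n=0$, for any $r$, all the sequences $x^n(t)$ generated by the printed algorithm converge to a GNE of $\mathcal G^0$, provided that*

$$L_n<\beta_n-\frac{\|A_n\|^2}{2\rho d_n}\qquad\text{for all }n.\tag{4}$$

## 4 Counterexamples to the Convergence Claim

**Theorem 1.** *The Claim is false for $N=2$ and $r=\mathbf 1$, with or without the projection in (3). Each of the following occurs under its assumptions.*

1. *The game has no GNE.*
2. *The game has a unique GNE. For every $\rho>0$ and all sufficiently large $\beta_1=\beta_2$, some trajectory stays at a fixed positive distance from it.*
3. *The constraint is shared, each utility is a strongly concave function of the player's own action, an NNE exists and (4) holds, but some trajectory has no limit.*

*Proof.* Problems 1, 2 and 3 below establish the three statements in turn. ∎

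### Problem 1. Private constraints without an equilibrium

Take $X_n=[0,1]$ and $\Pi_n=-\frac12(x_n-1)^2$, with

$$K_1=2x_2-x_1,\qquad K_2=x_2-x_1 .$$

The point $(1/2,1/8)$ satisfies all constraints strictly, so Assumptions 1–3 hold.

At a GNE, the feasible set of player 1 is nonempty and hence contains $1$. She therefore plays $x_1=1$. Player 2 then plays $x_2=1$, which violates $K_1\le0$. No GNE exists, so no modification of the algorithm can rescue the Claim.

### Symmetric trajectories

The next two games are symmetric. With $\beta_1=\beta_2=\beta$, Algorithm 1 preserves states of the form

$$x^1=(w,v),\quad x^2=(v,w),\quad \Phi^1=-\Phi^2=\rho(-\varphi,\varphi),\quad\lambda_1=\lambda_2,\quad\Psi^1=\Psi^2=0 .$$

On such states it reads

$$\begin{gathered}
\varphi^+=\varphi+v-w,\qquad v^+=w-\varphi/2,\\
w^+=P_{X_1}\Big[w+\frac{-g_1(w,v)-A_1^T\hat\lambda_1^++\rho(v-w+\varphi^+)}{\beta+2\rho}\Big].
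\end{gathered}\tag{5}$$

### Problem 2. Failure for arbitrarily large proximal parameters

Identify $\mathbb R^2$ with $\mathbb C$. Let $X_n$ be the closed unit disc, put $a=1+i$, and take

$$\Pi_n=\operatorname{Re}(\overline{x_n}\,a\,x_{-n}),\qquad K_n=0 .$$

Then $g_n=-ax_{-n}$, and (4) says that $\beta>\sqrt2$.

The origin is the only GNE. Indeed, if $x_n\ne0$ at a GNE, two successive best responses give $x_n=ix_n/|x_n|$, which is impossible.

Start from $w(0)=v(0)=1$ and $\lambda_n(0)=0$. By (5), $\varphi(0)=\varphi(1)=0$ and

$$\varphi(t+1)-\varphi(t)+\tfrac12\varphi(t-1)=w(t-1)-w(t)\qquad(t\ge1).$$

The characteristic roots $(1\pm i)/2$ lie inside the unit circle. Hence $\varphi$ and $v-w=\varphi^+-\varphi$ are uniformly $O(\delta)$, where $\delta=\sup_t|w(t)-w(t-1)|\le2$.

Put $\eta=1/(\beta+2\rho)$. The numerator in (5) is now bounded, and the projection is nonexpansive, so $\delta=O(\eta)$. Substituting this back into (5) gives

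$$w^+=P_{X_1}\big[(1+\eta a)w+O(\eta^2)\big],$$

with a constant that depends only on $\rho$. Since $|1+\eta a|\ge1+\eta$, for large $\beta$ the equality $|w|=1$ implies $|w^+|=1$. Both actions stay on the unit circle forever.

### Problem 3. Failure with a shared constraint and strongly concave utilities

Take

$$X_n=[-1,1],\quad\Pi_n=2x_n-\tfrac32x_n^2,\quad K_1=K_2=2(x_1+x_2),\quad\rho=\tfrac12,\quad\beta=21 .$$

The origin is an NNE with multiplier $1$. Condition (4) reads $3<21-4$.

Write $\lambda_n=1+p$. As long as no projection is active, the algorithm is the linear recursion

$$\begin{aligned}
w^+&=\tfrac1{22}\big(14w-3v+\tfrac12\varphi-2p\big), & v^+&=w-\tfrac12\varphi,\\
\varphi^+&=\varphi+v-w, & p^+&=p+2(w^++v).
\end{aligned}$$

Its characteristic polynomial, multiplied by $44$, is

$$44\zeta^4-108\zeta^3+121\zeta^2-63\zeta+14=(2\zeta^2-3\zeta+2)(22\zeta^2-21\zeta+7).$$

The four roots are distinct. Two have modulus $1$ and two have modulus $\sqrt{7/22}$, so the powers of the iteration matrix are bounded.

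Start from $(w,v,\varphi,p)=(0,0,0,\varepsilon)$. For small $\varepsilon>0$, the whole linear trajectory satisfies $|w|,|v|<1$, $\lambda_n>0$ and $\hat\lambda_n^+=1+p+2(w+v)>0$. It is therefore the trajectory of the algorithm.

Set $u(t)=22w(t+2)-21w(t+1)+7w(t)$. From $w(1)=-\varepsilon/11$ and $22w(2)=-32\varepsilon/11$ we get $u(0)=-\varepsilon$. The Cayley–Hamilton theorem gives

$$2u(t+2)-3u(t+1)+2u(t)=0 .$$

This recursion conserves the positive definite form $2u(t+1)^2-3u(t+1)u(t)+2u(t)^2$, so $u(t)\not\to0$. Since $0$ is the only limit that the recursion permits, neither $u(t)$ nor $w(t)$ converges.

## 5 Convergence under Additional Assumptions

Throughout this section, Algorithm 1 uses the corrected update (3) and the normalization $\max_nr_n\le1$.

### 5.1 Private Constraints and Coupled Utilities

**Assumption 4 (Alignment).** There are numbers $c_n>0$ such that $\sum_kA^k_n=c_nA_n$ for every $n$.

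A shared constraint satisfies this with $c_n=N$. So do private constraints in which the other players' errors about $A_n$ sum to zero.

**Theorem 2.** *Let Assumptions 1–4 hold, and let $x^*$ be an $r$-NNE of $\mathcal G^0$. Suppose that, for some $\sigma>0$,*

$$\sum_nc_nr_n\big(g_n(x)-g_n(x^*)\big)\cdot(x_n-x_n^*)\ge\sigma\|x-x^*\|^2\qquad\forall x\in X.\tag{6}$$

*Then there is a $\rho_0$ such that, for all $\rho>\rho_0$, all $\beta_n>0$ and every initialization, $x^n(t)\to x^*$ for every $n$.*

*Proof.* See Appendix A.2. ∎

### 5.2 Decoupled Gradients and a Split Constraint

**Assumption 5 (Separability).** Each $g_n$ depends only on $x_n$, and $K_n(x)=A_nx_n-b_n$.

In this subsection, $K_n$ is player $n$'s private share of a common constraint function $K=\sum_nK_n$. Feasibility and equilibria refer to the shared constraint $K=0$ or $K\le0$. The $r$-NNEs of this shared game, with their multipliers, are exactly the aggregate pairs.

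**Theorem 3.** *Let Assumptions 1–3 and 5 hold, and suppose that the game with shared constraint $K=0$ has an $r$-NNE. Take $\Lambda=\mathbb R^q$, any $\rho>0$ and any $\beta_n$ satisfying (4). Then, from every initialization, all the sequences $x^n(t)$ converge to a common $r$-NNE of that game.*

*Proof.* See Appendix A.3. ∎

Inequality constraints can be handled with slack variables, as suggested in [3].

**Corollary 1.** *Let Assumptions 1–3 and 5 and condition (4) hold, and suppose that the game with shared constraint $K\le0$ has an $r$-NNE. Give each player a slack $s_n\in[0,S]^q$ and replace $K_n$ by $K_n+\eta s_n$, where $\eta>0$ is sufficiently small and $\eta S>\max_X\|K\|_\infty$. Then Algorithm 1 with $\Lambda=\mathbb R^q$ converges, in the original variables, to an $r$-NNE of that game.*

*Proof.* Since $\|[A_n\ \ \eta I]\|^2=\|A_n\|^2+\eta^2$, the strict inequality (4) persists for small $\eta$. An $r$-NNE $x^*$ extends to the game with slacks by setting $s_n=-K(x^*)/(N\eta)$. Theorem 3 therefore applies.

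At the limit, $\eta\sum_ns_n=-K(x)$. Hence $K(x)\le0$ and every slack coordinate is less than $S$. Condition (1) for $s_n$ then gives $\mu\ge0$ and $\mu\cdot s_n=0$. Thus $\mu\cdot K(x)=0$, as required. ∎

**Remark 5.1.** In Theorem 2, Problem 1 shows that existence does not follow from alignment and strong monotonicity. Problem 2 shows that (6) cannot be deleted, and Problem 3 shows that (4) cannot replace the lower bound on $\rho$. Problems 2 and 3 also show that neither half of Assumption 5 can be deleted from Theorem 3. We do not claim that Assumption 4 is necessary or that (6) cannot be weakened.

## 6 Conclusion

Concavity, Lipschitz gradients, linear constraints and condition (4) guarantee neither the existence of an equilibrium nor the convergence of the parametrized Inexact-ADMM. When an NNE exists, the corrected algorithm converges in two settings. In the separable setting of Assumption 5, condition (4) is sufficient. For aligned private constraints and coupled utilities, weighted strong monotonicity and a large penalty are sufficient.

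## Appendix

### A.1 The Energy Inequality

**Notation.** Unless another time is shown, quantities are evaluated at time $t$, and $\Delta u=u(t)-u(t-1)$. Put $\mu_n=r_n\lambda_n$, $z^n=(x^n,\mu_n)$ and $z=(z^n)_n$. We call $z$ a *consensus vector* if all the $z^n$ are equal. The accumulated disagreement is

$$y^n(t)=\sum_{\tau=0}^t\Big(z^n(\tau)-\frac1N\sum_kz^k(\tau)\Big).$$

Subscripts $x$ and $\mu$ denote the two parts of a stacked vector, and a subscript $j$ denotes block $j$ of its $x$-part.

Fix numbers $c_n>0$ and set $\omega_n=c_nr_n$. On stacked vectors we use

$$\langle z,z'\rangle=\sum_n\Big(\sum_j\omega_j\,x^n_j\cdot x'^n_j+\mu_n\cdot\mu'_n\Big),\qquad\|z\|_{\mathsf M}^2=\langle\mathsf Mz,z\rangle .$$

The following operators act only on the player index, and so are self-adjoint.

- $\mathsf L$ is the graph Laplacian, on both parts.
- $\mathsf R$ equals $\mathsf L$ on the $x$-part. On the $\mu$-part it is the Laplacian with edge weights $2/(r_n+r_k)$.
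- $\mathsf D$ multiplies $x^n$ by $d_n$ and $\mu_n$ by $d_n/r_n$.
- $\mathsf Q=2\mathsf D-\mathsf R$.

Since $r_n\le1$, we have $\mathsf R\succeq\mathsf L\succeq0$. Both operators have the consensus vectors as their kernel. Summing the inequality

$$\frac{\|a-b\|^2}{r_n+r_k}\le\frac{\|a\|^2}{r_n}+\frac{\|b\|^2}{r_k}$$

over the edges, with $r=\mathbf 1$ for the $x$-part, gives $\mathsf Q\succeq0$. Moreover $\mathsf Q+\mathsf L\succ0$, because $\mathsf Q=2\mathsf D$ on consensus vectors.

**Optimality conditions.** The first two updates give $(\Phi,\Psi)(t)=\rho\mathsf Ly(t-1)$. Define

$$H=2\mathsf D\Delta z+\mathsf Rz(t-1)+\mathsf Ly(t-1)=\mathsf Q\Delta z+(\mathsf R-\mathsf L)z+\mathsf Ly .$$

The updates of the estimates, actions and multipliers are respectively equivalent to

$$H^n_j=0\qquad(j\ne n),\tag{7}$$

$$\big[\rho H^n_n+\beta_n\Delta x_n+g_n(x^n(t-1))+A_n^T\hat\lambda_n\big]\cdot(x_n-\xi)\le0\qquad\forall\xi\in X_n,\tag{8}$$

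$$\big[\rho H^n_\mu-K_n(x_n,x^n_{-n}(t-1))\big]\cdot(\mu_n-\mu)\le0\qquad\forall\mu\in\Lambda.\tag{9}$$

For (9), we used that $\Lambda$ is a cone and that

$$\lambda_n-\frac{r_k(\lambda_n+\lambda_k)}{r_n+r_k}=\frac{\mu_n-\mu_k}{r_n+r_k}.$$

**Energy.** Let $(x^*,\mu^*)$ be an aggregate pair, let $z^*$ be the corresponding consensus vector, and put $\bar K=\frac1N\sum_nK_n(x^*)$. There is a unique $y^*$ with

$$\sum_ny^{*n}=0,\qquad y^*_x=0,\qquad\rho(\mathsf Ly^*)^n_\mu=K_n(x^*)-\bar K .$$

A tilde denotes deviation from the starred value. Set

$$V=\|\tilde z\|^2_{\mathsf Q}+\|\tilde y\|^2_{\mathsf L},\qquad E=\|\Delta z\|_{\mathsf Q}^2+\|z\|_{\mathsf L}^2,\qquad e=\sqrt{E(t)+E(t-1)} .$$

Constants in $O(\cdot)$ are independent of $t$, $\rho$, $\beta$ and the initialization.

**Proposition 1 (Energy inequality).** *For $t\ge2$,*

$$\rho(\Delta V+E)+2\sum_n\omega_n\big[\beta_n\Delta x_n+A_n^T(\hat\lambda_n-\lambda_n)+g_n(x^n(t-1))-g_n(x^*)\big]\cdot\tilde x_n+2B\le0,\tag{10}$$

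*where*

$$B=\sum_n\tilde\mu_n\cdot\Big[(c_n-1)A_n\tilde x_n-\sum_{j\ne n}A^n_j\tilde x^n_j(t-1)\Big].$$

*Moreover,*

$$\|\Delta z\|+\max_{n,k}\|z^n-z^k\|+\|y_x\|=O(e),\qquad\|\tilde z\|^2+\|\tilde y\|^2=O(V+E).\tag{11}$$

*Proof.* Take $\xi=x_n^*$ in (8), subtract (1) with $\xi=x_n$, and multiply by $\omega_n$. Take $\mu=\mu^*$ in (9) and add $\bar K\cdot\tilde\mu_n\le0$. Sum these two inequalities over $n$, use (7), and multiply by $2$. This gives (10) with $2\langle H-\mathsf Ly^*,\tilde z\rangle$ in place of $\Delta V+E$.

Now $\mathsf L\tilde z=\mathsf L\Delta y$. Applying the identity $2\langle a-b,a\rangle=\|a\|^2-\|b\|^2+\|a-b\|^2$ in the seminorms of $\mathsf Q$ and $\mathsf L$ gives

$$2\langle H-\mathsf Ly^*,\tilde z\rangle=\Delta V+E+2\|z\|^2_{\mathsf R-\mathsf L}\ge\Delta V+E .$$

This proves (10).

For (11), note that $\|\Delta z\|_{\mathsf L}\le\|z(t)\|_{\mathsf L}+\|z(t-1)\|_{\mathsf L}$. All the bounds except that on $y_x$ then follow from two facts: $\mathsf Q+\mathsf L\succ0$, and $\mathsf L$ is positive definite on vectors whose components sum to zero.

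Finally, (7) gives $(\mathsf Ly)^n_j=-(\mathsf Q\Delta z)^n_j=O(e)$ for $n\ne j$. The same bound holds for $n=j$, because $\sum_n(\mathsf Ly)^n_j=0$. Hence $y_x=O(e)$. ∎

### A.2 Proof of Theorem 2

Use the numbers $c_n$ of Assumption 4, and let $\rho\ge1$. By (11) and the nonexpansiveness of $P_\Lambda$,

$$x^n(t-1)-x=O(e),\qquad\hat\lambda_n-\lambda_n=O(e).$$

Together with Assumption 2 and (6), this shows that the middle term of (10) is at least

$$\Delta\sum_n\omega_n\beta_n\|\tilde x_n\|^2+2\sigma\|\tilde x\|^2-O(e\|\tilde x\|).$$

We next show that $B$ telescopes, up to a similar error. Define

$$h=\sum_n\sum_{j\ne n}A^n_j\big(\tilde x^n_j+y^j_j-y^n_j\big),\qquad\text{so that}\qquad\Delta h=\sum_n\sum_{j\ne n}A^n_j\big(x_j-x^n_j(t-1)\big).$$

Assumption 4 says that $(c_j-1)A_j=\sum_{n\ne j}A^n_j$. Thus $\Delta h$ is exactly the sum of the brackets in $B$.

By (11), each bracket is $O(e+\|\tilde x\|)$, and so are $h$ and $h(t-1)=h-\Delta h$. Also, $\mu_n-\mu_1$ and $\Delta\mu_1$ are $O(e)$. Therefore

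$$\begin{aligned}
B&=\tilde\mu_1\cdot\Delta h+O(e^2+e\|\tilde x\|)\\
&=\Delta(\tilde\mu_1\cdot h)-\Delta\mu_1\cdot h(t-1)+O(e^2+e\|\tilde x\|)\\
&=\Delta(\tilde\mu_1\cdot h)+O(e^2+e\|\tilde x\|).
\end{aligned}$$

Set $W=\rho V+\sum_n\omega_n\beta_n\|\tilde x_n\|^2+2\tilde\mu_1\cdot h$. Insert the two estimates into (10), and apply Young's inequality to $e\|\tilde x\|$. Since $\tilde\mu_1\cdot h=O(V+E)$ by (11), there is a constant $C\ge1$, independent of $\rho$, $\beta$ and the initialization, such that

$$\Delta W+\rho E+\sigma\|\tilde x\|^2\le C\big(E(t)+E(t-1)\big),\qquad W\ge(\rho-C)V-CE .$$

Take $\rho>\rho_0=3C$ and sum from $t=2$ to $T$:

$$(\rho-3C)\sum_{t=2}^TE(t)+\sigma\sum_{t=2}^T\|\tilde x(t)\|^2\le W(1)+CE(1).$$

The right side does not depend on $T$, so $E\to0$ and $x\to x^*$. By (11), $x^n\to x^*$ for every $n$. ∎

### A.3 Proof of Theorem 3

Take $c_n=1$, so that $B=0$. Since there is no projection in (3),

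$$\beta_n\Delta x_n+A_n^T(\hat\lambda_n-\lambda_n)=M_n\Delta x_n,\qquad M_n=\beta_nI-\frac{A_n^TA_n}{2\rho d_n}.$$

Condition (4) says precisely that $M_n\succ L_nI$.

By Assumptions 1 and 5, $g_n$ is the gradient of a convex function $f_n$ on $X_n$. For $a,b\in X_n$, the Lipschitz bound and convexity give

$$\begin{aligned}
g_n(a)\cdot(b-a)&\ge f_n(b)-f_n(a)-\tfrac{L_n}2\|b-a\|^2,\\
g_n(a)\cdot(a-x_n^*)&\ge f_n(a)-f_n(x_n^*),\\
g_n(x_n^*)\cdot(x_n^*-b)&\ge f_n(x_n^*)-f_n(b).
\end{aligned}$$

Their sum, with $a=x_n(t-1)$ and $b=x_n(t)$, is the standard three-point inequality

$$2\big[g_n(x_n(t-1))-g_n(x_n^*)\big]\cdot\tilde x_n\ge-L_n\|\Delta x_n\|^2 .$$

On the other hand,

$$2M_n\Delta x_n\cdot\tilde x_n\ge\Delta(M_n\tilde x_n\cdot\tilde x_n)+L_n\|\Delta x_n\|^2 .$$

Consequently, for every aggregate pair, (10) yields

$$\Delta U+\rho E\le0,\qquad U=\rho V+\sum_nr_nM_n\tilde x_n\cdot\tilde x_n\ge0.\tag{12}$$

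Such a pair exists by hypothesis. Hence $E\to0$, and $(z,y)$ is bounded by (11).

Let $(z^\circ,y^\circ)$ be the limit of a subsequence. By (11), $z^\circ$ is the consensus vector of some $(x^\circ,\mu^\circ)\in X\times\mathbb R^q$, we have $y^\circ_x=0$, and $H\to\mathsf Ly^\circ$ along the subsequence.

In the limit, (8) becomes (1). Condition (9), which is an equation because $\Lambda=\mathbb R^q$, becomes

$$\rho(\mathsf Ly^\circ)^n_\mu=K_n(x^\circ).$$

Summing over $n$ gives $K(x^\circ)=0$. Thus $(x^\circ,\mu^\circ)$ is an aggregate pair, and its associated vector $y^*$ is $y^\circ$.

Apply (12) to this pair. Its energy $U$ is nonincreasing and tends to $0$ along the subsequence, so $U\to0$. Since $M_n\succ0$, we obtain $x\to x^\circ$. By (11), $x^n\to x^\circ$ for every $n$. ∎

## References

[1] H. Le Cadre, Y. Mou, H. Höschle. Parametrized Inexact-ADMM based coordination games: A normalized Nash equilibrium approach. *European Journal of Operational Research*, 2022. Statements and numbering refer to the manuscript version.

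[2] J. B. Rosen. Existence and uniqueness of equilibrium points for concave N-person games. *Econometrica*, 1965.

[3] F. Salehisadaghiani, L. Pavel. Generalized Nash equilibrium problem by the alternating direction method of multipliers. arXiv:1703.08509.

[4] T.-H. Chang, M. Hong, X. Wang. Multi-agent distributed optimization via inexact consensus ADMM. arXiv:1402.6065.

[5] W. Shi, Q. Ling, G. Wu, W. Yin. EXTRA: An exact first-order algorithm for decentralized consensus optimization. *SIAM Journal on Optimization*, 2015.

[6] F. Salehisadaghiani, W. Shi, L. Pavel. Distributed Nash equilibrium seeking under partial-decision information via the alternating direction method of multipliers. arXiv:1707.01965.

[7] L. Pavel. Distributed GNE seeking under partial-decision information over networks via a doubly-augmented operator splitting approach. arXiv:1808.04465.

[8] X. Jia, M. Schaller, L. Xu. Relaxed inexact ADMM for semi-distributed generalized Nash equilibrium seeking. arXiv:2612.36817.

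[9] P. Jordan, M. Kamgarpour. Nash equilibria in games with playerwise concave coupling constraints: Existence and computation. arXiv:2509.14032.

[10] E. Mazumdar, L. J. Ratliff, S. S. Sastry. On gradient-based learning in continuous games. arXiv:1804.05464.

[11] E. Börgens, C. Kanzow. ADMM-type methods for generalized Nash equilibrium problems in Hilbert spaces. Preprint, University of Würzburg, 2019.

[12] C. Chen, B. He, Y. Ye, X. Yuan. The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. *Mathematical Programming*, 2016.
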